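# Optimal regularity of the multiplier for quadratic-cost drift control problems with a state constraint in probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a uniformly elliptic diffusion with smooth bounded coefficients, whose drift is controlled at a quadratic cost. The probability of being in a region with compact smooth boundary must stay below a positive $C^3$ level at all times. This is a state constraint in expectation with a discontinuous constraint function, and we show that it behaves as a constraint of order $3/4$. Its multiplier is unique and has no atom, even at the final time $T$. The multiplier has a density which is locally $1/4$-Hölder on $[0,T)$ and is $O((T-t)^{-3/4})$. The constrained probability is locally $C^{7/4}$ on $(0,T)$. All three exponents are attained with smooth data and a constant level. No inward pointing condition is assumed.

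**Key words:** Stochastic optimal control, probability constraint, multiplier, junction condition, fractional obstacle problem.

**AMS subject classifications:** Primary 93E20; Secondary 49N60, 35R11.

## 1. Introduction

Let $n\in\mathbb N$ and $T>0$. Let $W$ be an $n$-dimensional Wiener process on $(\Omega,\mathcal F,P)$, with augmented natural filtration $\mathbb F$. Denote by $\mathcal U$ the set of $\mathbb F$-progressively measurable $\mathbb R^n$-valued processes $u$ with $\mathbb E\int_0^T|u|^2dt<\infty$. We study the control system
$$dx(t)=\big[b(x(t))+\sigma(x(t))u(t)\big]dt+\sigma(x(t))dW(t),\qquad x(0)=x_0, \tag{1.1}$$
with the cost
$$J(u)=\mathbb E\Big[\phi(x(T))+\frac12\int_0^T|u(t)|^2dt\Big] \tag{1.2}$$
and the state constraint
$$P(x(t)\in D)\le\alpha(t)\quad\text{for all }t\in[0,T]. \tag{1.3}$$
Here $b,\sigma,\phi$ are smooth and bounded, $\sigma$ is uniformly nondegenerate, $D$ is an open set with compact smooth boundary, $x_0\notin\overline D$, and $\alpha>0$ is of class $C^3$. A control $u\in\mathcal U$ is *optimal* if it minimizes $J$ subject to (1.3).

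The motivation comes from Frankowska, Zhang and Zhang [11]. They derive necessary conditions under the constraint $\mathbb E\,g(x(t))\le0$, where $g$ has a Lipschitz gradient, and obtain normality from a stochastic inward pointing condition. In their investment model, they point out that a floor on the expected wealth leaves open the risk of bankruptcy. To bound that risk itself one takes $g=1_D-\alpha$, which gives (1.3). Their multiplier and their inward pointing condition are both built from derivatives of $g$, so neither is defined in this case. We ask what the multiplier becomes.

For smooth constraints much is known. In deterministic problems, the behavior at junction times depends on the order of the constraint, which is an integer [15]. At order one, under coercivity and independence assumptions, the multiplier has a bounded density in $(0,T)$ [14], and this density may jump. For controlled diffusions with smooth constraints on the law, Daudin [9] proved that the multiplier is a bounded density plus a possible atom at $T$, and that the optimal feedback is Lipschitz. Chaintron and Conforti [6] extended the density bound to nonconstant diffusion matrices and McKean–Vlasov dynamics. For Gibbs representations with measure multipliers see [7, 8], and for duality under expectation constraints see [19]. Constraints on the probability of a single event, as in [10, 18], have a scalar multiplier. We know of no regularity result for the multiplier of (1.3).

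The purpose of this paper is to prove the following, under the assumptions above.

- The multiplier is unique and equals $m(t)dt$ on $[0,T]$, with $m(t)\le C(T-t)^{-3/4}$. There is a unique optimal control, and the optimality condition is normal.
- The density $m$ is locally $C^{1/4}$ on $[0,T)$, and the optimal probability $P(x(t)\in D)$ is locally $C^{7/4}$ on $(0,T)$. At entry and exit times, $m$ and the slack in (1.3) have expansions with exponents $1/4$ and $7/4$ and a common coefficient.
- Suppose that the unconstrained optimum touches the level at a single interior time, nondegenerately. If the level is lowered slightly, then the constraint is active on one interval $[t_1,t_2]$, and $m$ is comparable to $((t-t_1)(t_2-t))^{1/4}$ there. The terminal exponent $3/4$ is attained in an explicit example.

Thus a discontinuous constraint function produces a continuous multiplier density and removes the terminal atom.

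The exponents have a simple heuristic explanation. The response of $\mathbb E\,g(x(t))$ to multiplier mass placed at time $s$ is minus the covariance of $g(x(t))$ and $g(x(s))$. For smooth $g$, this covariance has a singularity $|t-s|$, the Green function of $-d^2/dt^2$. For an indicator, the singularity is $|t-s|^{1/2}$, the Green function of $(-d^2/dt^2)^{3/4}$. The latter singularity is familiar from the median of Brownian particles [22].

Several ideas are borrowed. We penalize the constraint and examine a maximum point, as in [9]. We obtain regularity of a measure from an obstacle problem for its potential, as in [5]. Optimal regularity for the fractional obstacle problem is due to [4], and we use its sharpening in [3]. The main new steps are the reduction to that problem and the a priori bounds on the multiplier. The logarithmic transformation is essential to our proofs, so controlled diffusion coefficients and constrained control regions, both allowed in [11], are not covered.

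Section 2 collects preliminary results. Section 3 constructs the multiplier and Section 4 bounds its density. Section 5 gives the optimal regularity and the junction conditions, and Section 6 shows that the exponents are sharp.

## 2. Preliminaries

The following assumptions hold throughout.

**(A1)** *The functions $b:\mathbb R^n\to\mathbb R^n$, $\sigma:\mathbb R^n\to\mathbb R^{n\times n}$ and $\phi:\mathbb R^n\to\mathbb R$ are bounded together with all their derivatives, and $a:=\sigma\sigma^\top$ is uniformly positive definite.*

**(A2)** *The set $D$ is open and lies on one side of its boundary, which is a nonempty compact smooth hypersurface (a finite set if $n=1$). Moreover $x_0\notin\overline D$, $\alpha\in C^3([0,T])$ and $\alpha>0$.*

Unless stated otherwise, $c,C>0$ depend only on $b,\sigma,\phi,D,x_0,T$ and on upper bounds for $1/\min\alpha$ and $\|\alpha\|_{C^3}$. We write $C^{7/4}$ for $C^{1,3/4}$, and similarly for other exponents. The Hölder seminorm on an interval $I$ is $[\cdot]_{\gamma,I}$, and $\Phi$ is the standard normal distribution function.

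Let $X$ solve (1.1) with $u=0$. Its generator is $L=\frac12\operatorname{div}(a\nabla)+\beta\cdot\nabla$, where $\beta=b-\frac12\operatorname{div}a$. Let $S_t$ be its semigroup, $S_t^*$ the adjoint, and $p(t,x,y)$ the transition density. For $0<t\le T$ and $i+j\le2$ one has [1, 12]
$$p\ge ct^{-n/2}e^{-C|x-y|^2/t},\qquad|\nabla_x^i\nabla_y^jp|\le Ct^{-(n+i+j)/2}e^{-c|x-y|^2/t}. \tag{2.1}$$
We also use the standard interior $L^q$ and Schauder estimates for parabolic equations [17].

Let $\mathbf n$ be the outer unit normal of $D$. Fix a smooth function $d$, bounded with all its derivatives, such that $D=\{d<0\}$. We take $d$ equal to the signed distance to $\partial D$ for the metric $a^{-1}$ in a collar of $\partial D$, with $|d|\ge c$ outside the collar. Then $|\sigma^\top\nabla d|=1$ in the collar, and $a\nabla d\cdot\mathbf n=|\sigma^\top\mathbf n|$ on $\partial D$.

**Lemma 2.1.** *For $x\in\partial D$, $0<\tau\le T$ and bounded Borel $F$,*
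$$\Big|\nabla S_\tau(1_DF)(x)+\frac{F(x)\nabla d(x)}{\sqrt{2\pi\tau}}\Big|\le C\|F\|_\infty+\frac C{\sqrt\tau}\sup_{|y-y'|\le\sqrt\tau}|F(y)-F(y')|.$$
*The same holds for $S_\tau^*$.*

*Proof.* By (2.1), the last term bounds the contribution of $F-F(x)$, so we may take $F=1$. For $v=\Phi(z)$ with $z=-d/\sqrt\tau$,
$$(\partial_\tau-L)v=\frac{\Phi'(z)Ld}{\sqrt\tau}+\frac{\Phi''(z)(1-|\sigma^\top\nabla d|^2)}{2\tau}=O(\tau^{-1/2}).$$
Duhamel's formula gives $|\nabla(S_\tau1_D-v)|\le C\int_0^\tau(\tau-s)^{-1/2}s^{-1/2}ds\le C$. The same argument applies to $L^*$. □

For a finite nonnegative measure $\mu$ on $[0,T]$, with mass $\|\mu\|$, define
$$Y_\mu=\exp\Big(-\phi(X(T))-\int1_D(X(t))\mu(dt)\Big),\qquad Z_\mu=\mathbb EY_\mu,\qquad dQ_\mu=Z_\mu^{-1}Y_\mu\,dP,$$
$$f_\mu(t)=Q_\mu(X(t)\in D),\qquad w_\mu=\alpha-f_\mu.$$
We omit the subscript when $\mu$ is clear. Since $P(X(t)\in\partial D)=0$ for every $t$, the function $f_\mu$ is continuous. Also, almost every path meets $\partial D$ only on a $\mu$-null set of times. Hence weak convergence $\mu_j\to\mu$ implies $Y_{\mu_j}\to Y_\mu$ boundedly a.s., and so
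$$f_{\mu_j}\to f_\mu\quad\text{uniformly on }[0,T]. \tag{2.2}$$

By the support theorem, $\pi_0:=P(X(t)\notin D\text{ for all }t\le T)>0$. Put
$$K=(2\|\phi\|_\infty-\log\pi_0)/\min\alpha.$$
If $\|\mu\|\le K$, then $f_\mu(t)\le CP(X(t)\in D)$. We may therefore fix $t_*\in(0,T/2)$ such that $w_\mu>0$ on $[0,2t_*]$ for all such $\mu$. Let $\mathcal M$ be the set of atomless measures of mass at most $K$ that vanish on $[0,2t_*]$.

By the Markov property, the density of $X(t)$ under $Q_\mu$ is $\rho=h\hat h/Z_\mu$, where
$$h(t,x)=\mathbb E\Big[e^{-\phi(X(T))-\int_{(t,T]}1_D(X)d\mu}\,\Big|\,X(t)=x\Big],$$
$$\hat h(t,x)=p(t,x_0,x)\,\mathbb E\Big[e^{-\int_{[0,t]}1_D(X)d\mu}\,\Big|\,X(t)=x\Big].$$

**Lemma 2.2.** *Suppose that $\mu$ has a bounded density $m$ on an open interval $I\subset(0,T)$. Then $h,\hat h\in W^{1,2}_{q,\rm loc}(I\times\mathbb R^n)$ for all $q<\infty$, and*
$$\partial_th+Lh=m1_Dh,\qquad\partial_t\hat h-L^*\hat h=-m1_D\hat h. \tag{2.3}$$
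*Moreover $f\in C^1(I)$, and*
$$f'(t)=\int_{\partial D}\rho\,\Big[\frac12a\nabla\log\frac{\hat h}h-\beta\Big]\cdot\mathbf n\,dS. \tag{2.4}$$

*Proof.* The Feynman–Kac formula and $L^q$ estimates give (2.3) and the continuity of $\nabla h,\nabla\hat h$. The terms containing $m$ cancel in
$$\partial_t(h\hat h)=\operatorname{div}\big(\tfrac12ha\nabla\hat h-\tfrac12\hat ha\nabla h-\beta h\hat h\big).$$
Integrate over $D$. There is no contribution from infinity, since $\hat h$ and $\nabla\hat h$ have Gaussian decay. □

Let $\mu\in\mathcal M$. Then $c\le h\le C$ and $cp(t,x_0,\cdot)\le\hat h\le p(t,x_0,\cdot)$. Consequently,
$$A(t):=\frac12\int_{\partial D}\rho(t,x)|\sigma^\top\mathbf n|\,dS\quad\text{satisfies}\quad c\le A\le C\ \text{ on }[t_*,T]. \tag{2.5}$$
This automatic lower bound will take the place of an inward pointing condition. We have the Duhamel formulas
$$\begin{aligned}h(t)&=S_{T-t}e^{-\phi}-\int_t^TS_{s-t}(1_Dh(s))\mu(ds),\\ \hat h(t)&=p(t,x_0,\cdot)-\int_0^tS^*_{t-s}(1_D\hat h(s))\mu(ds).\end{aligned} \tag{2.6}$$
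Set
$$\Theta(t,r)=\Theta_\mu(t,r)=\sqrt r+\int\min\big\{1,\sqrt{r/|t-s|}\big\}\,\mu(ds).$$
This function is nondecreasing in $r$, dominates $\mu([t-r,t+r])$, and tends to zero with $r$. It satisfies $\Theta(t,\lambda r)\le\sqrt\lambda\,\Theta(t,r)$ for $\lambda\ge1$, and $\Theta(t',r)\le\sqrt2\,\Theta(t,r)$ for $|t-t'|\le r$.

In (2.6), bound the terms with $|s-t|\le2r$ in the supremum norm, and use (2.1) for the others. For $t,t'\in[t_*,T]$, $|t-t'|\le r$ and $|x-x'|\le\sqrt r$, this gives
$$|h(t,x)-h(t',x')|+|\hat h(t,x)-\hat h(t',x')|\le C\Theta(t,r). \tag{2.7}$$

Next we recall some fractional calculus in the time variable [20, 21]. Write $\Delta=d^2/dt^2$ and
$$G(t)=-\sqrt{2/\pi}\,|t|^{1/2},\qquad G'(t)=-\operatorname{sgn}(t)(2\pi|t|)^{-1/2},$$
$$\mathscr D_\pm v(t)=\frac3{4\Gamma(1/4)}\int_0^\infty\frac{v(t)-v(t\mp z)}{z^{7/4}}dz,\qquad\mathscr I_\pm v(t)=\frac1{\Gamma(3/4)}\int_0^\infty\frac{v(t\mp z)}{z^{1/4}}dz.$$
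The Fourier transform of $G$ is $|\xi|^{-3/2}$. For integrable $\nu$ with compact support,
$$(-\Delta)^{3/4}(G*\nu)=\nu,\qquad-(G*\nu)''=(-\Delta)^{1/4}\nu,\qquad\mathscr D_\pm(G*\nu)=\mathscr I_\mp\nu. \tag{2.8}$$
The first two identities hold in distributions. The first also holds pointwise where $\nu$ is locally Hölder, and the third holds pointwise where $\nu$ is locally bounded. In addition, $\mathscr I_\pm\mathscr D_\pm v=v$ for $v\in C_c^1(\mathbb R)$.

**Lemma 2.3** ([3, Theorem 2.5 and Lemma 4.3]). *Let $s\in(0,1)$ and $\gamma>1+s$. Let $\chi\in C^\gamma(-1,1)$, and let $v$ be continuous on $\mathbb R$ with $\|v\|_*:=\int|v|(1+|t|)^{-1-2s}dt<\infty$. Suppose that $v\ge\chi$ and $(-\Delta)^sv\ge0$ in $(-1,1)$, and that $(-\Delta)^sv=0$ in $\{v>\chi\}\cap(-1,1)$, in distributions. Then*
$$\|v\|_{C^{1+s}(-1/2,1/2)}\le C_{s,\gamma}\big(\|v\|_*+\|\chi\|_{C^\gamma}\big).$$

## 3. Existence and uniqueness of the multiplier

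**Definition 3.1.** *A finite nonnegative measure $\mu$ on $[0,T]$ is a multiplier if $w_\mu\ge0$ on $[0,T]$ and $w_\mu=0$ on $\operatorname{supp}\mu$.*

Theorem 4.2 and Remark 4.1 will show that this is the usual notion of Lagrange multiplier.

**Theorem 3.1.** *Under (A1)–(A2), there is exactly one multiplier. It belongs to $\mathcal M$, and in particular has no atom in $[0,T]$.*

*Proof.* **Step 1: Existence.** For $\varepsilon>0$, the functional
$$m\mapsto\log Z_{m\,dt}+\int_0^T\Big(\alpha m+\frac\varepsilon2m^2\Big)dt$$
is convex, continuous and coercive on the nonnegative cone of $L^2(0,T)$. Let $m_\varepsilon$ be its minimizer and $\mu_\varepsilon=m_\varepsilon dt$. The derivative of the first term is $-f_{m\,dt}$, so
$$\varepsilon m_\varepsilon=\max\{-w_{\mu_\varepsilon},0\}\le1. \tag{3.1}$$
Comparing with $m=0$ and using $Z_{m\,dt}\ge\pi_0e^{-\|\phi\|_\infty}$, we get $\|\mu_\varepsilon\|\le K$. Hence $\mu_\varepsilon\in\mathcal M$.

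Let $\mu$ be a weak limit point as $\varepsilon\to0$. The integral of (3.1) is at most $\varepsilon K$, so (2.2) gives $w_\mu\ge0$. Also $m_\varepsilon$ vanishes on each compact subset of $\{w_\mu>0\}$ for small $\varepsilon$ along the subsequence. Thus $\mu$ is a multiplier, of mass at most $K$.

**Step 2: A multiplier has no atom.** Suppose that $\theta=\mu(\{t_0\})>0$. Then $w(t_0)=0$, so $t_0>0$. Choose $\eta>0$ such that
$$\delta:=\mu(\{s:0<|s-t_0|<\eta\})<\theta,$$
and let $\tilde\mu$ be the restriction of $\mu$ to $\{|s-t_0|\ge\eta\}$. For small $r>0$, put
$$a_r=Q_{\tilde\mu}\big(X(t_0-r)\in D,\ X(t_0)\notin D\big),\qquad b_r=Q_{\tilde\mu}\big(X(t_0-r)\notin D,\ X(t_0)\in D\big).$$
By (2.4), $f_{\tilde\mu}$ is Lipschitz near $t_0$. This includes $t_0=T$, because $\phi$ is smooth. Hence $a_r-b_r=O(r)$. The lower bound in (2.1), integrated over a layer of width $\sqrt r$ along $\partial D$, gives $a_r\ge c'\sqrt r$ with $c'>0$. Therefore
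$$\frac{Z_\mu}{Z_{\tilde\mu}}\big(f_\mu(t_0-r)-f_\mu(t_0)\big)\ge e^{-\delta}a_r-e^{-\theta}b_r\ge c'(e^{-\delta}-e^{-\theta})\sqrt r-O(r).$$
This contradicts $f_\mu(t_0-r)-f_\mu(t_0)\le\alpha(t_0-r)-\alpha(t_0)=O(r)$.

**Step 3: Uniqueness.** For two multipliers $\mu,\mu'$,
$$0\le\int w_{\mu'}d\mu+\int w_\mu d\mu'=\int(f_\mu-f_{\mu'})d(\mu-\mu')=-\int\log\frac{dQ_\mu}{dQ_{\mu'}}\,d(Q_\mu-Q_{\mu'}).$$
The last expression is negative unless $Q_\mu=Q_{\mu'}$. Hence $\int1_D(X)d(\mu-\mu')$ is a.s. constant, and the constant is zero because $\pi_0>0$.

Given $s\in(0,T)$, take a continuous path from $x_0$ which lies outside $\overline D$ before time $s$ and in $D$ afterwards. The integral is continuous at this path, by Step 2. The support theorem gives $(\mu-\mu')((s,T])=0$, so $\mu=\mu'$. □

In particular, the whole family $\mu_\varepsilon$ converges weakly to the multiplier.

## 4. A density for the multiplier

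We first show that the slack $w$ is the potential of $A\mu$, up to a more regular term. Write $I_r=I_r(t_0)=(t_0-r,t_0+r)$.

**Lemma 4.1.** *There is $r_0>0$ with the following property. Let $\mu\in\mathcal M$, $r\le r_0$ and $I_{3r}\subset(t_*,T)$. Suppose that $\mu$ has a bounded density $m$ on $I_{3r}$, with $N:=r^{7/8}\|m\|_{L^8(I_{3r})}\le1$. Put*
$$\nu=Am1_{I_{2r}},\qquad\psi=w-G*\nu.$$
*Then $A\in C^1(I_{2r})$ and*
$$[\psi']_{7/8,I_r}\le C\big(N+\Theta(t_0,r)\big)r^{-11/8}. \tag{4.1}$$

*Proof.* **Step 1: Removing the discontinuous potential.** Let $m_0=m1_{I_{3r}}$. For $y\in\mathbb R$, define
$$k(t,y)=\int_t^\infty\Phi\Big(\frac{-y}{\sqrt{s-t}}\Big)m_0(s)ds,\qquad\hat k(t,y)=\int_{-\infty}^t\Phi\Big(\frac{-y}{\sqrt{t-s}}\Big)m_0(s)ds.$$
Then $k_t+\frac12k_{yy}=-m_01_{\{y<0\}}$ and $\hat k_t-\frac12\hat k_{yy}=m_01_{\{y<0\}}$. At $y=0$,
$$k+\hat k=\tfrac12\|m_0\|_{L^1},\qquad k_y-\hat k_y=-G'*m_0. \tag{4.2}$$
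Set $H=e^{k(t,d(x))}h$ and $\hat H=e^{\hat k(t,d(x))}\hat h$. For $t\in I_{3r}$ and $x$ in the collar, (2.3) and $|\sigma^\top\nabla d|=1$ give
$$H_t+LH-k_y\,a\nabla d\cdot\nabla H+\big(\tfrac12k_y^2-k_yLd\big)H=0. \tag{4.3}$$
The function $\hat H$ solves the same equation with $\partial_t,L,k$ replaced by $-\partial_t,L^*,\hat k$, and with $Ld$ replaced by $L^*d-dL^*1$.

**Step 2: Schauder estimates.** Fix $x_1\in\partial D$ and use the variables $((t-t_0)/r,(x-x_1)/\sqrt r)$. Choose $r_0$ so that the ball $B(x_1,2\sqrt r)$ lies in the collar.

The function $-k_y$ is the time integral of $m_0$ against the one-dimensional heat kernel. At time $\tau$, the space and time increments of this kernel are bounded respectively by
$$C\min\{\tau^{-1/2},|y-y'|\tau^{-1}\}\quad\text{and}\quad C\min\{\tau^{-1/2},|t-t'|\tau^{-3/2}\}.$$
By Hölder's inequality, $\sqrt r\,k_y$ has norm at most $CN$ in the parabolic space $C^{3/8,3/4}$ of the new variables. The rescaled equation (4.3) therefore has uniformly Hölder coefficients, and its zero-order coefficient has Hölder norm at most $CN$.

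Since $0\le k\le CN$, (2.7) bounds the oscillation of $H$ on $I_{3r}\times B(x_1,2\sqrt r)$ by $C(N+\Theta)$, where $\Theta=\Theta(t_0,r)$. The interior Schauder estimate now bounds $H-H(t_0,x_1)$ by $C(N+\Theta)$ in the rescaled $C^{1+3/8,\,2+3/4}$ norm on $I_{2r}\times B(x_1,\sqrt r)$. In particular, this bounds $H_t$ and the $7/8$-Hölder norm of $\nabla H$ in time. The same holds for $\hat H$, whose additional zero-order coefficient has size $O(r)\le C\Theta$.

By (4.2), $\rho$ is a constant multiple of $H\hat H$ on $I_{3r}\times\partial D$. Formula (2.4) becomes
$$f'=-A\,(G'*m_0)+R,\qquad R=\int_{\partial D}\rho\Big[\frac12a\nabla\log\frac{\hat H}H-\beta\Big]\cdot\mathbf n\,dS.$$
The preceding estimates give
$$r\|A'\|_{L^\infty(I_{2r})}+r^{11/8}[R]_{7/8,I_{2r}}\le C(N+\Theta).$$

**Step 3: The commutator.** With $m_1=m1_{I_{2r}}$,
$$\psi'(t)=\alpha'(t)-R(t)+A(t)\big(G'*(m_0-m_1)\big)(t)+\int G'(t-s)\big(A(t)-A(s)\big)m_1(s)ds. \tag{4.4}$$
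On $I_r$, the third term has Lipschitz constant at most $CNr^{-3/2}$. The fourth has Lipschitz constant at most
$$C\|A'\|_\infty\sup_t\int|t-s|^{-1/2}m_1(s)ds\le C(N+\Theta)r^{-3/2}.$$
Finally, $r^{11/8}[\alpha']_{7/8,I_r}\le C\sqrt r\le C\Theta$. This proves (4.1). □

From now on, $\mu$ is the multiplier.

**Lemma 4.2.** *There is $\delta_0>0$ such that, if $I_r\subset(t_*,T)$ and $\Theta_\mu(t_0,r)\le\delta_0$, then $\mu$ has a density on $I_{r/2}$ bounded by $C\Theta_\mu(t_0,r)/r$.*

*Proof.* Put $\delta=2\Theta_\mu(t_0,r)$. For small $\varepsilon$ we have $\Theta_{\mu_\varepsilon}(t_0,r)\le\delta$. In this proof $w,A,\psi,\nu$ refer to $\mu_\varepsilon$.

Let $\zeta(t)=(1-(t-t_0)^2/r^2)^2$, and let $\bar t$ maximize $\zeta m_\varepsilon$ on $\overline{I_r}$. Write $M=m_\varepsilon(\bar t)$ and $\ell=r-|\bar t-t_0|$, so that $\ell^2\le r^2\zeta(\bar t)\le4\ell^2$. We claim that, for a large constant $\Lambda\ge1$ and all small $\varepsilon$,
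$$M\zeta(\bar t)\le40\Lambda\delta/r. \tag{4.5}$$
The lemma follows from (4.5) by letting $\varepsilon\to0$.

Suppose that (4.5) fails. Then $M\ell^2>10\Lambda\delta r$, and
$$\tau:=\Lambda\delta/M<\ell^2/(10r)\le\ell/10.$$
On $I_{3\tau}(\bar t)$ we have $\zeta\ge\zeta(\bar t)/9$, hence $m_\varepsilon\le9M$. The integral of $m_\varepsilon$ over this interval is at most $\delta$. By interpolation,
$$N=\tau^{7/8}\|m_\varepsilon\|_{L^8(I_{3\tau}(\bar t))}\le(9\Lambda)^{7/8}\delta.$$
Also $\Theta_{\mu_\varepsilon}(\bar t,\tau)\le\sqrt2\delta$. If $\delta_0$ is small in terms of $\Lambda$, then Lemma 4.1 applies at $\bar t$ with radius $\tau$.

Consider the truncation of $(-\Delta)^{3/4}$ at $\bar t$,
$$\mathscr Lv=c_*\int_0^\tau\frac{2v(\bar t)-v(\bar t+z)-v(\bar t-z)}{z^{5/2}}dz,$$
where $c_*$ is the normalizing constant. By (3.1) and Lemma 4.1, $\nu$ is Lipschitz near $\bar t$. Since $G$ is $1/2$-Hölder, the omitted part of the integral for $G*\nu$ is at most $C\|\nu\|_{L^1}/\tau\le C\delta/\tau$. By (4.1), $|\mathscr L\psi|\le C(N+\delta)/\tau$. Thus (2.8) gives
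$$\mathscr Lw\ge A(\bar t)M-C(N+\delta)/\tau\ge(c-C\Lambda^{-1/8})M. \tag{4.6}$$

On the other hand, (3.1) gives $-w\le\varepsilon M\zeta(\bar t)/\zeta$, with equality at $\bar t$. The second derivative of $\zeta(\bar t)/\zeta$ is $O(\ell^{-2})$ on $I_\tau(\bar t)$. Hence $\mathscr Lw\le C\varepsilon M\tau^{1/2}\ell^{-2}$. Since $\varepsilon M\le1$, we have $\ell^2\ge\varepsilon\delta r$, and so
$$\mathscr Lw\le C\varepsilon^{1/2}\delta^{-1/2}r^{-1}M.$$
Fix $\Lambda$ so that the right side of (4.6) is at least $cM/2$. We obtain a contradiction for small $\varepsilon$. □

**Theorem 4.1.** *Under (A1)–(A2), the multiplier is $\mu=m(t)dt$, where $m$ vanishes near $0$ and*
$$m(t)\le C(T-t)^{-3/4}\quad\text{for a.e. }t\in[0,T).$$

*Proof.* In this theorem constants may also depend on $\mu$. Put $\omega(r)=\Theta(T,r)$. Since $\mu$ has no atom, Lemma 4.2 shows that $\mu=m\,dt$, with $m$ locally bounded on $[0,T)$. Applied with radius $(T-t)/2$ for $t$ near $T$, it yields
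$$m(t)\le C\omega(T-t)/(T-t). \tag{4.7}$$
It remains to prove $\omega(r)\le Cr^{1/4}$.

**Step 1: An expansion up to the final time.** Apply Lemma 2.1 and (2.7) to (2.6). For $x\in\partial D$ and $t\in[t_*,T)$ we obtain
$$\nabla\log h(t,x)=\nabla d(x)\int_t^T\frac{m(s)ds}{\sqrt{2\pi(s-t)}}+O(e(t)),$$
where
$$e(t)=1+\int|t-s|^{-1/2}\Theta(t,|t-s|)m(s)ds.$$
The same formula holds for $\hat h$, with the integral over $(0,t)$. By (2.4), $w'=A\,(G'*m)+O(e)$.

Set $\psi=w-A(T)\,G*m$ and $t=T-r$. By (2.7), $|A(t)-A(T)|\le C\omega(r)$. Therefore
$$|\psi'(T-r)|\le C+C\int|t-s|^{-1/2}\omega(\max\{r,T-s\})m(s)ds\le C\int_r^{2T}\omega(z)^2z^{-3/2}dz. \tag{4.8}$$
For the last inequality, use $\mu([T-r,T])\le\omega(r)$ on the part $T-s\le r/2$, and use (4.7) on the rest. The constant is absorbed because $\omega(z)\ge\sqrt z$.

**Step 2: An estimate at contact times.** Define the decreasing function
$$U(r)=\int_r^{2T}\omega(z)^2z^{-5/4}dz,\qquad0<r\le T.$$
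Let $t=T-r\in\operatorname{supp}\mu$, with $r>0$. Then $t\ge2t_*$ and $w(t)-w(t-z)\le0$. By (2.8), (4.8) and Fubini's theorem,
$$A(T)\mathscr I_-m(t)=A(T)\mathscr D_+(G*m)(t)\le C+C\int_0^{t-t_*}\frac{|\psi(t)-\psi(t-z)|}{z^{7/4}}dz\le CU(r).$$
The left side is at least $cr^{-1/4}\mu([T-r,T])$. Hence
$$\mu([T-r,T])\le Cr^{1/4}U(r). \tag{4.9}$$

This extends to every $r\in(0,T]$. Indeed, if the left side is positive, let $T-r'$ be the first point of $\operatorname{supp}\mu$ in $[T-r,T]$. Apply (4.9) at $r'$, and note that
$$(r')^{1/4}U(r')\le r^{1/4}U(r)+4\omega(r)^2\le Cr^{1/4}U(r).$$

**Step 3: Conclusion.** By (4.9) and the monotonicity of $U$,
$$\omega(r)=\sqrt r+\frac{\sqrt r}2\int_r^\infty\mu([T-z,T])z^{-3/2}dz\le Cr^{1/4}U(r).$$
Thus $-U'(r)\le C\omega(r)U(r)/r$. Since $\omega(r)\to0$, Gronwall's inequality gives $U(r)=O(r^{-1/16})$. Hence $\omega(r)=O(r^{3/16})$, which makes the integral defining $U$ convergent at zero. So $U$ is bounded and $\omega(r)\le Cr^{1/4}$. □

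We can now identify the optimal control. Put $v(t,x)=\sigma(x)^\top\nabla\log h(t,x)$.

**Theorem 4.2.** *Under (A1)–(A2), there is a unique optimal control. It is given by the feedback $v$, and its state $\bar x$ satisfies $P(\bar x(t)\in D)=f(t)$. Moreover, for every $u\in\mathcal U$ with state $x$,*
$$J(u)+\int_0^TP(x(t)\in D)m(t)dt=-\log Z_\mu+\frac12\mathbb E\int_0^T|u(t)-v(t,x(t))|^2dt. \tag{4.10}$$

*Proof.* By (2.6) and Theorem 4.1, $|v(t,x)|$ is bounded by a multiple of $(T-t)^{-1/4}$, which is square integrable. The function $V=-\log h$ is bounded and continuous up to $T$, and satisfies
$$V_t+LV-\tfrac12|v|^2+m1_D=0,\qquad V(T)=\phi,\qquad V(0,x_0)=-\log Z_\mu.$$
The Itô–Krylov formula [16] holds for $V$ along $X$. It also holds along $x$, whose law is absolutely continuous with respect to that of $X$. Taking expectations gives (4.10). Along $X$, the same formula reads
$$Y_\mu/Z_\mu=\exp\Big(\int_0^Tv\cdot dW-\frac12\int_0^T|v|^2dt\Big).$$

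By [23], the closed-loop equation has a pathwise unique strong solution on every $[0,T-\eta]$. It extends to $T$ by the bound on $v$. By Girsanov's theorem, its law is that of $X$ under $Q_\mu$. It therefore satisfies (1.3), with equality $\mu$-a.e. Optimality and uniqueness now follow from (4.10). □

**Remark 4.1.** By (4.10), the optimal control minimizes the Lagrangian with cost multiplier $1$, which is normality. Conversely, suppose that it minimizes the Lagrangian of a finite measure $\mu'\ge0$ carried by the active times. The variational formula of [2] forces its state to have the law of $X$ under $Q_{\mu'}$. Hence $\mu'=\mu$ by Theorem 3.1.

## 5. Optimal regularity and junction conditions

**Theorem 5.1.** *Under (A1)–(A2), $m\in C^{1/4}_{\rm loc}([0,T))$ and $f\in C^{7/4}_{\rm loc}((0,T))$.*

*Proof.* On $(0,2t_*)$, $m=0$ and $f$ is smooth. Let $t_0\in[2t_*,T)$. By Theorem 4.1, Lemma 4.1 applies for small $r$. In $I_r$, the function $G*\nu$ lies above the obstacle $-\psi$, because $w\ge0$. Moreover $(-\Delta)^{3/4}(G*\nu)=\nu\ge0$, and $\nu$ vanishes where $w>0$.

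The obstacle is of class $C^{15/8}$, and $15/8>7/4$. Lemma 2.3 gives $G*\nu\in C^{7/4}(I_{r/2})$. Hence $f=\alpha-\psi-G*\nu$ is $C^{7/4}$ near $t_0$. The operator $(-\Delta)^{3/4}$ lowers the local Hölder exponent by $3/2$ [21], so $\nu$ is $C^{1/4}$ near $t_0$. So is $m=\nu/A$. □

Call $t_1\in(0,T)$ an *entry time* if, for some $\eta>0$, $w>0$ on $(t_1-\eta,t_1)$ and $w=0$ on $[t_1,t_1+\eta)$. Exit times are defined symmetrically.

**Theorem 5.2.** *Assume (A1)–(A2), and let $t_1$ be an entry time. There is $\kappa\ge0$ such that, as $z\downarrow0$,*
$$A(t_1)m(t_1+z)=\frac{\kappa\,z^{1/4}}{\Gamma(5/4)}+O(z^{3/8}),\qquad w(t_1-z)=\frac{\kappa\,z^{7/4}}{\Gamma(11/4)}+O(z^{15/8}).$$
*At an exit time the same holds with $t_1+z$ and $t_1-z$ interchanged.*

*Proof.* Apply Lemma 4.1 at $t_1$ with $3r<\eta$. Take $\chi\in C_c^\infty(I_r)$ equal to $1$ near $t_1$. Then $\chi w$ vanishes to the right of $t_1$, and $\nu$ vanishes to the left.

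The function $\chi w-G*\nu$ is globally $1/2$-Hölder and equals $\psi\in C^{15/8}$ near $t_1$. By (2.8),
$$\Xi:=\mathscr D_-(\chi w-G*\nu)=\mathscr D_-(\chi w)-\mathscr I_+\nu,$$
and this function is of class $C^{9/8}$ near $t_1$. The first term on the right vanishes for $t\ge t_1$, and the second for $t\le t_1$. In particular $\Xi(t_1)=0$. Put $\kappa=-\Xi'(t_1)$.

For $t>t_1$ we have $\mathscr I_+\nu=-\Xi$, and Abel's inversion formula gives
$$\nu(t)=-\frac1{\Gamma(1/4)}\int_{t_1}^t(t-s)^{-3/4}\Xi'(s)ds.$$
For $t<t_1$ close to $t_1$, the identity $\mathscr I_-\mathscr D_-(\chi w)=\chi w$ gives
$$w(t)=\frac1{\Gamma(3/4)}\int_t^{t_1}(s-t)^{-1/4}\Xi(s)ds.$$
Insert $\Xi'(s)=-\kappa+O(|s-t_1|^{1/8})$ and use $A\in C^1$ to obtain both expansions. Since $m\ge0$, we have $\kappa\ge0$. At an exit time, use $\mathscr D_+$ instead. □

**Remark 5.1.** If $\kappa>0$ at an entry time, then the optimal feedback is not Lipschitz in time, in contrast with the smooth case [9]. Indeed, on $\partial D$,
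$$v=\sigma^\top\nabla\log H+\sigma^\top\nabla d\int_t^\infty\frac{m_0(s)ds}{\sqrt{2\pi(s-t)}}.$$
The first term is $7/8$-Hölder in $t$. The integral increases by at least a positive multiple of $z^{3/4}$ between $t_1-z$ and $t_1$.

## 6. Sharpness of the exponents

We show that $\kappa>0$ when the constraint first becomes binding at a nondegenerate interior point. Let $f_0$ and $A_0$ correspond to the zero measure, that is, to the unconstrained problem.

**Theorem 6.1.** *Assume (A1)–(A2) for a level $\alpha_0$. Suppose that $w_0=\alpha_0-f_0$ is nonnegative and vanishes only at $t_0\in(0,T)$, with $w_0''(t_0)>0$. Let $\alpha=\alpha_0-\lambda$. For small $\lambda>0$, the constraint is active exactly on an interval $[t_1,t_2]$ with $t_1<t_2$. As $\lambda\downarrow0$, this interval shrinks to $t_0$ and, uniformly on it,*
$$m(t)=\Big(\frac{2w_0''(t_0)}{\sqrt\pi\,A_0(t_0)}+o(1)\Big)\big((t-t_1)(t_2-t)\big)^{1/4}. \tag{6.1}$$
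*In particular, $\kappa>0$ at both endpoints, and neither exponent in Theorem 5.1 can be increased.*

*Proof.* **Step 1: Uniform bounds.** The masses of the multipliers are bounded uniformly in $\lambda$. By (2.2), each weak limit point is a multiplier for $\alpha_0$, and hence is zero by uniqueness. Thus $\|\mu\|\to0$, $w\to w_0$ uniformly, and the active set shrinks to $t_0$. Also $\mu\ne0$, since $f_0(t_0)>\alpha(t_0)$.

We have $\Theta(t_0,r)\le\sqrt r+\|\mu\|$, so Lemma 4.2 bounds $m$ uniformly. Fix a small $r$ for which Lemma 4.1 applies and $w_0''>0$ on $\overline{I_r}$. For small $\lambda$, the active set lies in $I_{r/2}$, so that $m_0=m_1=m$ in the proof of that lemma. The proof of Theorem 5.1 bounds $m$, extended by zero, in $C^{1/4}(\mathbb R)$ uniformly in $\lambda$.

**Step 2: The functions $\psi$ converge to $w_0$ in $C^2(I_r)$.** All bounds in this step are uniform in $\lambda$. An integration by parts gives
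$$k_t(t,y)=-\frac12m(t)-\int_0^\infty\partial_\tau\Big[\Phi\Big(\frac{-y}{\sqrt\tau}\Big)\Big]\big(m(t+\tau)-m(t)\big)d\tau.$$
After the substitution $\tau=y^2z$, the integral becomes
$$\operatorname{sgn}(y)\int_0^\infty j(z)\big(m(t+y^2z)-m(t)\big)dz,\qquad0\le j(z)\le C(1+z)^{-3/2}.$$
Hence $k_t$ is locally Hölder in $(t,y)$, including across $y=0$. It follows that $k_{yy}$ is bounded.

Differentiate (4.3) in time, using difference quotients. Then $H_t$ solves the same linear equation with right side
$$k_{ty}F=\operatorname{div}(k_tF\,a\nabla d)-k_t\operatorname{div}(F\,a\nabla d),\qquad F=a\nabla d\cdot\nabla H+(Ld-k_y)H.$$
The function $F$ is Hölder in $(t,x)$ and Lipschitz in $x$. So the right side is the divergence of a Hölder field plus a bounded function. The Schauder estimate in divergence form gives a Hölder bound for $\nabla H_t$ near $\overline{I_r}\times\partial D$. The same holds for $\hat H$.

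Consequently $A$ and $R$ are bounded in $C^{1+\gamma}(I_r)$ for some $\gamma>0$. The third term in (4.4) vanishes. The derivative of the fourth is
$$\int G'(t-s)\Big[A'(t)-\frac{A(t)-A(s)}{2(t-s)}\Big]m(s)ds,$$
which is uniformly Hölder. Thus $\psi''$ is bounded in a Hölder space. Since $\psi=w-G*\nu\to w_0$ uniformly, the convergence holds in $C^2(I_r)$.

**Step 3: The active set and the profile.** On any subinterval of $I_r$ where $w>0$, we have $\nu=0$ and
$$w''=\psi''+G''*\nu>0,$$
because $G''>0$ away from the origin. A positive convex function cannot vanish at both ends of an interval. The active set is therefore an interval $[t_1,t_2]$. Since $\mu$ is nonzero and atomless, $t_1<t_2$.

In $(t_1,t_2)$ we have $w=0$, so (2.8) gives
$$(-\Delta)^{1/4}\nu=\psi''=w_0''(t_0)+o(1).$$
The function $\nu$ is continuous and vanishes outside this interval. By [13],
$$(-\Delta)^{1/4}\big[(t-t_1)(t_2-t)\big]_+^{1/4}=\Gamma(3/2)=\sqrt\pi/2\quad\text{in }(t_1,t_2).$$
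Compare $\nu$ from above and below with multiples of this function, using the maximum principle [21]. Since $A\to A_0$ uniformly on $I_r$ by (2.6), we obtain (6.1). The last assertion follows from Theorem 5.2. □

**Example 6.1.** Let $n=1$, $b=0$, $\sigma=1$, $\phi=0$, $x_0=0$, $D=(1,2)$ and $T=3$. Then $f_0(t)=\Phi(2/\sqrt t)-\Phi(1/\sqrt t)$ has a unique maximum, at $t_0=3/(2\log2)$, and it is nondegenerate. Theorem 6.1 applies to every constant level slightly below $f_0(t_0)$.

The last example is the simplest bankruptcy problem. It shows that Theorem 4.1 is sharp.

**Example 6.2.** *Let $n=1$, $b=0$, $\sigma=1$, $\phi=0$, $x_0=1$ and $D=(-\infty,0)$. Let $\alpha$ be a constant in $(0,\Phi(-1/\sqrt T))$. Then there are $c_1,c_2>0$ such that*
$$c_1r^{1/4}\le\mu([T-r,T])\le c_2r^{1/4}\quad\text{for }0<r\le T.$$

*Proof.* The upper bound follows from Theorem 4.1. Since $f_0(T)>\alpha$, we have $\mu\neq0$. The function $h(t,\cdot)$ increases from $e^{-\mu([t,T])}$ to $1$, so
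$$h_x\ge0,\qquad\int h_xdx\le\mu([t,T]).$$
Also $h_x(0,1)>0$, because $h(0)=S_{t_*}h(t_*)$ and $h(t_*)$ is not constant.

Put
$$\mathcal E(t)=\int\hat h_xh_xdx,\qquad\mathcal B(t)=\int x\hat hh_xdx.$$
The regularity in Lemma 2.2 and the Gaussian decay of $\hat h$ justify the following integrations by parts in $(0,T)$. By (2.3) and (2.4),
$$\mathcal E'=-\int(\hat h_th_{xx}+\hat h_{xx}h_t)dx=m\int_D(\hat hh_{xx}-\hat h_{xx}h)dx=-2Z_\mu mf'.$$
This vanishes, since $f$ is maximal wherever $m>0$. Similarly,
$$\mathcal B'=\frac12\int x(\hat h_xh_x)_xdx+\frac12\int\hat hh_{xx}dx-m\int_D(x\hat hh)_xdx=-\mathcal E.$$
Now $\mathcal B(0+)=h_x(0,1)$. Also $\mathcal B(T-)=0$, because $x\hat h$ is bounded near $T$ and $\int h_xdx\to0$. Hence $\mathcal E\equiv h_x(0,1)/T>0$.

By (2.6) and Theorem 4.1, $\|\hat h_x(t)\|_\infty\le C'(T-t)^{-1/4}$ for $t\ge t_*$. Therefore
$$h_x(0,1)/T=\mathcal E(t)\le C'(T-t)^{-1/4}\mu([t,T]),$$
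which gives the lower bound. □
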